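# Arbitrarily slow stability of Moving Horizon Estimation for polynomial systems whose bounded inputs are all regularly persistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that, once finite sensitivity is removed from the time-uniform stability theorem of Flayac and Shames for Moving Horizon Estimation (MHE), no rate of stability is common to all polynomial systems. We construct continuous-time systems with exponentially stable linear dynamics and a polynomial output for which every bounded input is regularly persistent with horizon $2\pi$. In one family, with 17 states and one real parameter, the worst-case error along a suitable bounded input has any prescribed order $\omega(\nu)$ in the noise level $\nu$, where $\omega$ is a $\mathcal K$-function with $\omega(\nu^2)\ge c\,\omega(\nu)$. Every $\mathcal K$-function is dominated by such an $\omega$. The lower bound holds for every horizon and every local solution. If two stable modes are replaced by integrators, it holds for every causal estimator under process and measurement noise. With integer coefficients and more states, convergence can be slower than any given computable rate, although each of these systems does admit a computable rate.

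## 1 Introduction

The robustness of optimisation-based state estimators is usually described in one of two ways. The first bounds the error by a comparison function of the noise. It rests on observability over a moving window [12, 16] or on incremental detectability [3, 10]. The second gives a linear bound, and asks in addition that the observability function be at least quadratic near zero. This property is called *finite sensitivity* [2]. Flayac and Shames [8] made the role of the input explicit in the second approach. They proved that a weakly regularly persistent input trajectory with finite sensitivity gives, under boundedness hypotheses, a locally unique MHE solution whose error is linear in the perturbation, uniformly in time.

The output $y=x^3$ shows that a linear bound cannot survive without finite sensitivity. For polynomial systems one would still expect a Hölder bound. In a finite-dimensional analytic inverse problem, uniqueness implies Hölder stability on compact sets by the Łojasiewicz inequality; see [5, Section 2.6] and the recent general theorem of Cârstea [6]. This applies to each fixed window of each fixed input. For discrete-time polynomial systems that are observable on a fixed window for all inputs in a box, it even applies uniformly in the input, since a window contains finitely many input values. Logarithmic instability is usually associated with infinitely many unknowns [14].

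In continuous time, it is known that uniformly observable systems may have non-Lipschitz normal forms [4], and that reachable sets and optimal costs need not be subanalytic [1, 13]. To our knowledge, it was not known how poor the stability of state estimation can be for a polynomial system with no singular input.

Our first contribution is a construction that turns the slow convergence of an elementary function into slow stability of MHE. The resulting systems have linear dynamics and a polynomial output, and all their bounded inputs are regularly persistent. The second and main contribution is an explicit one-parameter family that realises every rate $\omega$ with $\omega(\nu^2)\ge c\,\omega(\nu)$, with matching upper and lower bounds along a suitable input (Theorem 5.2). Examples are $1/\log(1/\nu)$ and $1/\log\log(1/\nu)$. The third concerns integer coefficients. For any increasing computable $N$, there is such a system in which noise of size $1/N(n)$ causes an error of at least $1/(8n)$ for large $n$, and computability is the exact limit (Theorem 4.4 and Proposition 4.5).

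The arithmetic ingredients are classical. The third contribution uses the Davis–Putnam–Robinson–Matiyasevich theorem [15] and Richardson's encoding of Diophantine equations by sines along a dense curve [17]; see [11] for the removal of $\pi$ from such encodings. Related encodings give undecidability results for differential equations [7].

Section 2 fixes the setting, and Section 3 builds the systems. Section 4 bounds their estimation errors and treats integer coefficients. Section 5 presents the explicit family. The longer proofs are in the appendices.

## 2 Persistent inputs and perturbed Moving Horizon Estimation

### 2.1 Setup and observability notions

We use the framework of [8] for systems of the form
$$\dot x=Ax+Bu+w,\qquad y=h(x)+v,\tag{2.1}$$
where $h$ is polynomial and the input trajectory $u$ is piecewise continuous. The perturbation $\eta=(v,w)$ has norm $\|\eta\|=\max(\|v\|_\infty,\|w\|_\infty)$. The flow with $w=0$ is $\phi(s;s_0,\xi,u)$. Given $x_0$ and $u$, the reference trajectory is $x(t)=\phi(t;0,x_0,u)$, and $\tilde x$ is the perturbed trajectory from $x_0$. The cumulative output error is
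$$l(t_1,t_2,\xi_1,\xi_2,u)=\int_{t_1}^{t_2}\|h(\phi(s;t_1,\xi_1,u))-h(\phi(s;t_1,\xi_2,u))\|^2\,ds .$$
A $\mathcal K$-function is a continuous, strictly increasing function on $\mathbb R^+$ that vanishes at $0$.

**Definition 2.1 (Persistence and finite sensitivity [8]).** The input $u$ is *regularly persistent* with horizon $T$ if there is a $\mathcal K$-function $\kappa$ such that
$$l(t-T,t,\xi_1,\xi_2,u)\ge\kappa(\|\xi_1-\xi_2\|)\tag{2.2}$$
for all $t\ge T$ and all $\xi_1,\xi_2$. It is *weakly regularly persistent* at $x_0$ if this holds for $\xi_1,\xi_2$ in a ball of fixed radius around $x(t-T)$. The function $\kappa$ has *finite sensitivity* if $\liminf_{r\to0}\kappa(r)/r^2>0$.

The Observability Grammian on $[t-T,t]$ is the quadratic form
$$\Delta\mapsto\int_{t-T}^t\|dh(x(s))\exp((s-t+T)A)\Delta\|^2\,ds .$$
The perturbed MHE problem is
$$\inf_{\xi}\ \tilde l(\xi),\qquad \tilde l(\xi)=\int_{t-T}^t\|h(\tilde x(s))+v(s)-h(\phi(s;t-T,\xi,u))\|^2\,ds .\tag{PMHE}$$

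Besides weak regular persistence and finite sensitivity, the time-uniform theorem of [8, Section 4.4] assumes $C^3$ data, a compact input set, uniform boundedness of the flow on windows starting near the reference, and a time-uniform bound on the derivative of $\tilde x(t)$ with respect to $w$. These four hypotheses hold for (2.1) whenever $A$ is Hurwitz and $u$ is bounded.

Below, $c$ and $C$ denote positive constants. They may depend on the system, on $T$ and on stated bounds, but not on time or on the small parameters $\nu,\delta,\varepsilon$.

**Lemma 2.2.** *If $\|\eta\|\le\nu\le1$ and $\tilde x$ stays in a given bounded set, then every global solution $\xi^*$ of (PMHE) satisfies $l(t-T,t,\tilde x(t-T),\xi^*,u)\le C\nu^2$.*

*Proof.* On the window, $\tilde x$ is within $C\nu$ of the unperturbed trajectory from $\tilde x(t-T)$. Hence $\tilde l(\xi^*)\le\tilde l(\tilde x(t-T))\le C\nu^2$. The triangle inequality in $L^2$ concludes. ∎

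Under (2.2), the distance from $\xi^*$ to $\tilde x(t-T)$ therefore tends to zero with $\nu$, uniformly in time. Our question is how slowly it may do so.

### 2.2 Worst-case estimation errors

**Definition 2.3.** Fix $x_0$ and $u$. Let $\mathcal L$ and $\mathcal G$ be the sets of local and of global solutions of (PMHE), which depend on $t$ and $\eta$. Set
$$E^{\rm loc}_T(\nu)=\sup_{t\ge T}\ \sup_{\|v\|_\infty\le\nu,\ w=0}\ \inf_{\xi\in\mathcal L}\|\xi-x(t-T)\|,$$
$$E^{\rm glob}_T(\nu)=\sup_{t\ge T}\ \sup_{\|\eta\|\le\nu}\ \sup_{\xi\in\mathcal G}\|\xi-x(t-T)\|,$$
$$E^{\rm opt}(\nu)=\inf_{\hat x}\ \sup_{t\ge0}\ \sup_{\|\eta\|\le\nu,\ \|\tilde x-x\|_\infty\le1}\|\hat x(t)-\tilde x(t)\| .$$
The last infimum is over all causal estimators: $\hat x(t)$ is an arbitrary function of $t$, $x_0$, $u$, $\nu$ and $y|_{[0,t]}$.

In $E^{\rm loc}_T$, the local solution nearest to the true state is selected, so a lower bound applies to every local solver. For all the systems constructed below $\tilde l$ is coercive. Thus $\mathcal G\neq\emptyset$ and $E^{\rm loc}_T\le E^{\rm glob}_T$.

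## 3 A class of systems with linear dynamics and polynomial output

We identify $\mathbb C$ with $\mathbb R^2$. A polynomial in complex variables means a polynomial in their real and imaginary parts.

### 3.1 Definitions and first properties

**Definition 3.1 (Generator).** A *generator* consists of functions $Y_1,\dots,Y_k:\mathbb R\to\mathbb C$ and $g:\mathbb R\to\mathbb R^+$ of the form
$$Y_j(\tau)=\exp\big(\mathrm i\,\Theta_j(\tau,Y_1(\tau),\dots,Y_{j-1}(\tau))\big),\qquad Y_j(0)=1,\qquad g(\tau)=\Gamma(\tau,Y(\tau)),$$
where $\Theta_j$ and $\Gamma$ are real polynomials. For $b>0$ and $0<\delta\le1$, set
$$G(b)=b^2+g(1/b-1),\qquad \psi(\delta)=\min_{\delta\le b\le1}G(b)^{1/2}.$$

The function $\psi$ is non-decreasing and satisfies $\psi(\delta)\ge\delta$. It will determine the estimation error.

**Hypothesis 3.2.** $\psi(\delta)\to0$ as $\delta\to0$.

By induction on $j$, one has $Y_j'=\mathrm i\Lambda_j(\tau,Y_1,\dots,Y_{j-1})Y_j$ with $\Lambda_j$ a real polynomial. All derivatives of $Y$ and $g$ therefore grow at most polynomially. Put $V_j(b)=b^DY_j(1/b-1)$. Choosing a large integer $D$, and then a large even integer $J$, we obtain that
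$$V',\quad V''\quad\text{and}\quad b^{J/2-1}(1+G+|G'|)\quad\text{are bounded on }(0,1],\tag{3.1}$$
and that there are polynomials $P_j$ and $Q$ with
$$b^JV_j'=P_j(b,V_1,\dots,V_{j-1})\,V_j,\qquad b^JG=Q(b,V)\qquad(b>0).\tag{3.2}$$
These polynomials come from substituting $\tau=1/b-1$ and $Y=V/b^D$, then clearing denominators. Their coefficients are integers if those of $\Theta_j$ and $\Gamma$ are.

The state is $x=(e,\zeta)\in\mathbb R^{9+4k}$, where $e\in\mathbb R^2$, $\zeta=(z,p,\sigma)$ and
$$z=(b,a,W)\in\mathbb R^2\times\mathbb C^k,\qquad p=(p_b,p_a,p_1,\dots,p_k)\in\mathbb R^2\times\mathbb C^k,\qquad\sigma\in\mathbb R^3 .$$
For $\lambda\in\{0,1\}$ and $u=(u_e,u_p,u_\sigma)$, consider
$$\begin{aligned}&\dot e=-\lambda e+u_e,\qquad\dot z=p,\qquad\dot p=-z-2p+u_p,\qquad\dot\sigma=-\sigma+u_\sigma,\\ &h(x)=\big(\zeta,\ \|e\|^2,\ e\,\Pi(x)^T\big).\end{aligned}\tag{3.3}$$
The matrix $e\Pi^T$ carries the Frobenius norm. With $\mathbf 1=(1,\dots,1)$, the real vector $\Pi$ collects
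$$\begin{aligned}
\Pi_1&=p_b+a,\qquad \Pi_2=2p_a-2b+1,\qquad \Pi_3=a^2-b(1-b),\\
\Pi_{4,j}&=b^Jp_j-P_j(b,W_1,\dots,W_{j-1})\,W_j\,p_b\qquad(1\le j\le k),\\
\Pi_5&=\|W-\mathbf 1\|^2-(1-b)\sigma_1,\\
\Pi_6&=b^J\|e\|^2+\sigma_2^2-Q(b,W),\\
\Pi_7&=\|x\|^2-M .
\end{aligned}$$
The integer $M$ is fixed in Lemma 3.4. Note that $\Pi$ is a polynomial in the measured quantities $\zeta$ and $\|e\|^2$. For $\lambda=1$, all eigenvalues of $A$ equal $-1$.

**Remark 3.3.** The direction of $e$ is hidden only while $\Pi=0$. In that case, $\Pi_1,\Pi_2,\Pi_3$ make $b$ oscillate between $1$ and $0$, so that $\tau=1/b-1$ sweeps the whole half-line within one window. Then $\Pi_4$ and $\Pi_5$ impose $W=V(b)$, and $\Pi_6$ imposes $\|e\|^2\le G(b)$. Under Hypothesis 3.2 this forces $e$ to vanish. If $b$ turns back at $\delta$ instead of $0$, the residual is only of order $\delta$, while $\|e\|$ may be of order $\psi(\delta)$. The next two lemmas make this precise.

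Let $e_*=(1,0)$ and $\rho_\delta=\psi(\delta)/2$.

**Lemma 3.4.** *If $M$ is large enough, then for each $\lambda\in\{0,1\}$ and $\delta\in(0,1/2]$, System (3.3) has a trajectory $x^\delta$ on $\mathbb R^+$, driven by a continuous input with $u_e=0$, along which*
$$e(t)=\rho_\delta\exp(-\lambda t)\,e_*,\qquad\Pi_2=-\delta,\qquad\|\Pi\|\le\sqrt2\,\delta .$$
*These trajectories and their inputs are bounded uniformly in $t$ and $\delta$.*

*Proof.* See Appendix A. ∎

### 3.2 Regular persistence of all bounded inputs

**Lemma 3.5.** *Under Hypothesis 3.2, there exist $\gamma_0\in(0,1)$ and $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every trajectory of (3.3) with $\|\Pi\|\le\varepsilon$ on $[0,2\pi]$ satisfies*
$$\min_{[0,2\pi]}\|e\|\le C\psi(\varepsilon^{\gamma_0}).$$

**Proposition 3.6.** *Assume Hypothesis 3.2 and let $U$ be compact. There is $\nu_0>0$ such that, for $0<\nu\le\nu_0$, all $U$-valued inputs $u$ and all states $\xi_1,\xi_2$,*
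$$l(0,2\pi,\xi_1,\xi_2,u)\le\nu^2\quad\Longrightarrow\quad\|\xi_1-\xi_2\|\le C\psi(\nu^{\gamma_0/4}).\tag{3.4}$$
*In particular, all $U$-valued inputs are regularly persistent, for every horizon $T\ge2\pi$, with one and the same $\mathcal K$-function.*

*Proof of Lemma 3.5 and Proposition 3.6.* See Appendix B. ∎

## 4 Stability of MHE solutions without finite sensitivity

### 4.1 Upper and lower bounds under additive perturbation

**Theorem 4.1.** *Consider System (3.3) under Hypothesis 3.2. There exist $\gamma\in(0,1)$, an initial condition $x_0$ and a bounded input $u$, with a bounded reference trajectory, such that the following statements hold.*

*(a) The Observability Grammian is positive definite on every window of length at least $2\pi$.*

*(b) For each $T>0$ and all sufficiently small $\nu$, $\ E^{\rm loc}_T(\nu)\ge\frac12\psi(\nu/4)$.*

*(c) If $\lambda=1$, then for each $T\ge2\pi$ and all sufficiently small $\nu$, $\ E^{\rm glob}_T(\nu)\le C\psi(\nu^\gamma)$.*

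*(d) If $\lambda=0$, then for all sufficiently small $\nu$, $\ \frac12\psi(\nu/4)\le E^{\rm opt}(\nu)\le C\psi(\nu^\gamma)$.*

*Proof.* See Appendix C. ∎

From now on, the errors always refer to this pair $(x_0,u)$, which depends neither on $T$ nor on $\nu$.

**Remark 4.2.** For $\lambda=1$, Proposition 3.6 and Section 2.1 give every hypothesis of the time-uniform theorem of [8] except finite sensitivity. By (a), the non-uniform theorem of [8] applies, so the error is locally linear in the noise on each individual window. Statement (b) measures what is lost in passing to all windows at once.

**Remark 4.3.** Statement (d) covers Full Information Estimation, MHE with any arrival cost, and all observers. No bound of this kind can hold for $\lambda=1$, because an estimator that knows $x_0$ can then return $x(t)$, which is within $C\nu$ of $\tilde x(t)$.

### 4.2 Systems with integer coefficients

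Arbitrarily slow computable rates do not require information to be stored in real coefficients.

**Theorem 4.4.** *Let $N$ be a strictly increasing computable function on the positive integers. There is a generator satisfying Hypothesis 3.2 for which System (3.3) has integer coefficients and, for each $T>0$,*
$$E^{\rm loc}_T\big(1/N(n)\big)\ge\frac1{8n}\qquad\text{for all large }n .$$
*For $\lambda=0$, the same bound holds for $E^{\rm opt}$.*

For instance, the error may tend to zero no faster than the reciprocal of the inverse Ackermann function of $1/\nu$. The next result shows that one cannot go beyond computable functions.

**Proposition 4.5.** *Let $A$, $B$ and $h$ in (2.1) have rational coefficients, let $T$ be a computable real number, and let $U$ and $K$ be compact boxes with rational vertices. Suppose that a single $\mathcal K$-function satisfies (2.2) for all $U$-valued inputs and all $\xi_1,\xi_2\in K$. Then there is a computable function $N$ such that, for these inputs and states,*
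$$\|\xi_1-\xi_2\|\ge1/n\quad\Longrightarrow\quad l(0,T,\xi_1,\xi_2,u)\ge1/N(n).$$

*Proof of Theorem 4.4 and Proposition 4.5.* See Appendix D. ∎

Consider a system from Theorem 4.4 with $\lambda=1$ and $T\ge2\pi$. For small noise, its global solutions stay in a bounded set by Theorem 4.1(c). Lemma 2.2 and Proposition 4.5, used with horizon $2\pi$, then give a computable $N'$ with $E^{\rm glob}_T(1/N'(n))\le1/n$.

## 5 An example: one parameter and a prescribed rate

For $\alpha\in(0,1)$, take $k=2$, $(\alpha_1,\alpha_2)=(1,\alpha)$ and
$$Y_j(\tau)=\exp(\mathrm i\alpha_j\tau),\qquad g(\tau)=(1+\tau)^2(\sin^2\tau+\sin^2\alpha\tau).\tag{5.1}$$
Direct differentiation shows that (3.1) and (3.2) hold with $D=4$, $J=10$ and
$$P_j=b^8(4b-\mathrm i\alpha_j),\qquad Q=b^{12}+(\operatorname{Im}W_1)^2+(\operatorname{Im}W_2)^2 .$$
One may take $M=300$ (see Appendix A). System (3.3) then has 17 states and an output of degree 13, in which $\alpha$ is the only non-integer constant.

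**Definition 5.1 (Slow function).** A $\mathcal K$-function $\omega$ is *slow* if there is $c_0>0$ such that $\omega(\nu^2)\ge c_0\,\omega(\nu)$ for $0<\nu\le1$.

Any $\mathcal K$-function $\omega$ is dominated by a slow one, namely $\tilde\omega(\nu)=\sum_{j\ge0}2^{-j}\omega(\nu^{2^{-j}})$, which satisfies $\tilde\omega(\nu^2)\ge\tilde\omega(\nu)/2$. We write $E\asymp\omega$ if $c\,\omega(\nu)\le E(\nu)\le C\omega(\nu)$ for all sufficiently small $\nu$.

**Theorem 5.2.** *For every slow $\mathcal K$-function $\omega$, there is $\alpha\in(0,1)$ such that System (3.3) with generator (5.1) has the following properties.*

*(a) Every bounded input is regularly persistent with horizon $2\pi$, with a $\mathcal K$-function that depends only on the bound on the input.*

*(b) If $\lambda=1$, then along the pair $(x_0,u)$ of Theorem 4.1, $\ E^{\rm loc}_T\asymp\omega$ and $E^{\rm glob}_T\asymp\omega$ for every $T\ge2\pi$. The lower bounds hold for every $T>0$.*

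*(c) If $\lambda=0$, then along the pair $(x_0,u)$ of Theorem 4.1, $\ E^{\rm opt}\asymp\omega$.*

Within this family, the failure of Hölder stability is typical.

**Proposition 5.3.** *For Lebesgue-almost every $\alpha\in(0,1)$, statement (a) of Theorem 5.2 holds, and $E^{\rm loc}_T(\nu)\ge c\,(\log(1/\nu))^{-2}$ for each $T>0$ and all sufficiently small $\nu$.*

*Proof of Theorem 5.2 and Proposition 5.3.* See Appendix E. ∎

## Conclusion

For systems with stable linear dynamics and a polynomial output, regular persistence of a bounded input makes the error of global MHE solutions tend to zero with the noise, uniformly in time. We have shown that no common rate can be added to this statement, even when all bounded inputs are regularly persistent and the Grammian is positive definite on every window of the reference. Any weakening of finite sensitivity that retains a rate must therefore exclude these examples by a further assumption. Our bounds concern worst-case noise along a specially designed input, and persistence is proved only for windows of length at least $2\pi$. We have not tried to minimise the numbers of states and outputs.

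## Appendix A. Proof of Lemma 3.4

Define $e$ as in the statement and set
$$b=\delta+\tfrac{1-\delta}2(1+\cos t),\qquad a=\tfrac{1-\delta}2\sin t,\qquad W=V(b),\qquad p=\dot z .$$
Then $b\in[\delta,1]$ and $a^2=(b-\delta)(1-b)$. Together with (3.2), this gives
$$\Pi_1=0,\qquad\Pi_2=-\delta,\qquad\Pi_3=-\delta(1-b),\qquad\Pi_{4,j}=0 .$$
By (3.1), $z$, $\dot z$ and $\ddot z$ are uniformly bounded. So are $e$ and $\dot e$, since $\rho_\delta^2\le G(1)/4$.

Let $L=\sup_{(0,1]}\|V'\|$. The function $S(b)=\|V(b)-\mathbf 1\|^2/(1-b)$ extends smoothly to $b=1$. On $(0,1]$ it satisfies $|S|\le L^2$ and $|S'|\le3L^2$. Setting $\sigma_1=S(b)$ gives $\Pi_5=0$.

Since $b\in[\delta,1]$, we have $\|e\|^2\le G(b)/4$, and hence $G(b)-\|e\|^2\ge3b^2/4$. Setting $\sigma_2=b^{J/2}(G(b)-\|e\|^2)^{1/2}$ gives $\Pi_6=0$. Moreover, by (3.1),
$$|\sigma_2|+|\dot\sigma_2|\le Cb^{J/2-1}(1+G+|G'|)\le C .$$

None of these functions depends on $M$. Choose $M$ so that $\Sigma=\|e\|^2+\|z\|^2+\|p\|^2+\sigma_1^2+\sigma_2^2$ never exceeds $M-1$, and set $\sigma_3=(M-\Sigma)^{1/2}$. Then $\Pi_7=0$ and $\dot\sigma_3$ is uniformly bounded. The input $u_e=0$, $u_p=\ddot z+2\dot z+z$, $u_\sigma=\dot\sigma+\sigma$ is continuous and uniformly bounded, and it generates this trajectory. ∎

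For the generator (5.1), one has $L^2\le34$, $\|e\|^2\le1$, $\|z\|^2\le4$, $\|p\|^2\le9$, $\sigma_1^2\le L^2\|V-\mathbf 1\|^2\le272$ and $\sigma_2^2\le3$. Thus $M=300$ is sufficient.

## Appendix B. Proofs of Lemma 3.5 and Proposition 3.6

*Proof of Lemma 3.5.* Let $\gamma_0=1/\big(2(k(J+D)+J+2)\big)$ and $\varepsilon\le1$. The bound on $\Pi_7$ gives $\|x\|^2\le M+1$ on the window.

**Step 1: $b$ travels almost from $1$ to $0$.** The variable $Z=b-\frac12+\mathrm ia$ satisfies
$$\dot Z=\mathrm iZ+\Pi_1+\tfrac{\mathrm i}2\Pi_2,\qquad|Z|^2=\tfrac14+\Pi_3 .$$
Hence $|Z(t)-\exp(\mathrm it)Z(0)|\le2\pi\varepsilon$ and $\big||Z(0)|-\frac12\big|\le2\varepsilon$. There are therefore $t_1,t_2\in[0,2\pi]$ with $|b(t_1)-1|\le9\varepsilon$ and $|b(t_2)|\le9\varepsilon$.

Choose $\beta\in[\varepsilon^{\gamma_0},1]$ with $G(\beta)=\psi(\varepsilon^{\gamma_0})^2$. Since $\beta^2\le G(\beta)$, Hypothesis 3.2 gives $9\varepsilon<\beta<1-9\varepsilon$ for small $\varepsilon$. Moving from $t_1$ towards $t_2$, let $t_3$ be the first time at which $b=\beta$. On the interval $I$ with endpoints $t_1$ and $t_3$, we have $b\ge\beta$.

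**Step 2: $W$ stays close to $V(b)$ on $I$.** The bound on $\Pi_5$ gives $\|W(t_1)-\mathbf 1\|\le C\varepsilon^{1/2}$. As $V(1)=\mathbf 1$, it follows that $|W_j/V_j(b)-1|\le C\varepsilon^{1/2}$ at $t_1$. By (3.2),
$$\frac d{dt}\frac{W_j}{V_j(b)}=\frac{\Pi_{4,j}+\big(P_j(b,W)-P_j(b,V(b))\big)W_j\,p_b}{b^JV_j(b)}\qquad\text{on }I .$$
The denominator has modulus $b^{J+D}\ge\beta^{J+D}$, and $P_j$ involves only components of index less than $j$. Put $d_0=0$ and $d_j=\max_{i\le j}\sup_I|W_i-V_i(b)|$. Integrating from $t_1$ yields
$$d_j\le C\beta^{-(J+D)}(\varepsilon^{1/2}+d_{j-1}).$$
By induction, $d_k\le C\varepsilon^{1/2}\beta^{-k(J+D)}$.

**Step 3: $e$ is small at $t_3$.** At that time, the bound on $\Pi_6$ gives
$$\beta^J\|e\|^2\le Q(\beta,W)+\varepsilon\le\beta^JG(\beta)+Cd_k+\varepsilon .$$
The choice of $\gamma_0$ ensures $\varepsilon^{1/2}\le\beta^{k(J+D)+J+2}$. Hence $\|e(t_3)\|^2\le G(\beta)+C\beta^2\le CG(\beta)$. ∎

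*Proof of Proposition 3.6.* Let $x_i=(e_i,\zeta_i)$ be the two trajectories and put $d(t)=\|h(x_1(t))-h(x_2(t))\|$, so that $\int_0^{2\pi}d^2\le\nu^2$.

The difference $\zeta_1-\zeta_2$ solves a fixed homogeneous linear equation and has $L^2$ norm at most $\nu$. Hence $\|\zeta_1(0)-\zeta_2(0)\|\le C\nu$. Also, $e_1-e_2=\exp(-\lambda t)\Delta$ for a constant vector $\Delta$. Since $\psi(\delta)\ge\delta$, (3.4) holds if $\|\Delta\|\le\nu^{1/3}$. Assume from now on that $\|\Delta\|>\nu^{1/3}$. We use the identity
$$(e_1-e_2)\Pi(x_1)^T=\big[e_1\Pi(x_1)^T-e_2\Pi(x_2)^T\big]-e_2\big[\Pi(x_1)-\Pi(x_2)\big]^T .\tag{B.1}$$

We first bound the states. There is a time at which $d\le\nu\le1$. At that time,
$$\|e_2\|\le1+\|x_1\|,\qquad\big|\|x_1\|^2-\|x_2\|^2\big|\le C\nu(1+\|x_1\|).$$
The column of (B.1) corresponding to $\Pi_7$ then gives
$$c\,\nu^{1/3}\big|\|x_1\|^2-M\big|\le C\nu(1+\|x_1\|)^2 .$$
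For small $\nu$, this bounds $x_1$, and hence $x_2$, at that time. As $U$ is compact, both trajectories are bounded and Lipschitz on $[0,2\pi]$, with uniform constants.

Consequently $d$ is uniformly Lipschitz, and $\int d^2\le\nu^2$ implies $\sup d\le C\nu^{2/3}$. Since $\Pi$ is a polynomial in $(\zeta,\|e\|^2)$, we also have $\|\Pi(x_1)-\Pi(x_2)\|\le Cd$. Now (B.1) gives, for small $\nu$,
$$\|\Pi(x_1)\|\le C\nu^{1/3}\le\nu^{1/4}\qquad\text{on }[0,2\pi].$$
By Lemma 3.5, $\|e_1\|\le C\psi(\nu^{\gamma_0/4})$ at some time. At that time $\|e_2\|^2\le\|e_1\|^2+C\nu^{2/3}$ and $\|\Delta\|\le C(\|e_1\|+\|e_2\|)$. This proves (3.4).

Finally, let $\mu(r)$ be the infimum of $l(0,2\pi,\xi_1,\xi_2,u)$ over $U$-valued inputs and pairs with $\|\xi_1-\xi_2\|\ge r$. This function is non-decreasing, and it is positive for $r>0$ by (3.4) and Hypothesis 3.2. Thus $\kappa(r)=\int_0^r\mu(s)\exp(-s)\,ds$ is a $\mathcal K$-function with $\kappa\le\mu$. Time invariance gives (2.2) for all $t\ge T\ge2\pi$. ∎

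## Appendix C. Proof of Theorem 4.1

**The reference trajectory.** For $m=2,3,\dots$ in turn, follow $x^{1/m}$ for $m$ units of time. Call this piece block $m$, and let $t_m$ be its starting time, with $t_2=0$. Join consecutive blocks in one unit of time. To do so, interpolate $e$ and $\sigma$ linearly, and interpolate $z$ by the cubic that matches $z$ and $p=\dot z$ at both ends.

By Lemma 3.4, the resulting trajectory is bounded. Its input, given by $u_e=\dot e+\lambda e$, $u_p=\ddot z+2\dot z+z$ and $u_\sigma=\dot\sigma+\sigma$, is bounded and piecewise continuous. At all times, $e$ is a positive multiple of $e_*$.

**Proof of (a).** Take a vector in the kernel of the Grammian, and let $(\Delta e(s),\Delta\zeta(s))$ be its image under the homogeneous flow. It is annihilated by $dh(x(s))$ throughout the window. The first two parts of $h$ give $\Delta\zeta=0$ and $e^T\Delta e=0$, so the first variation of $\Pi$ vanishes. The third part then gives $\Delta e\,\Pi^T=0$.

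If $\Delta e\ne0$, then $\Pi=0$ on the window. Lemma 3.5, with $\varepsilon\to0$, shows that $e$ vanishes somewhere. This is a contradiction, so the kernel is trivial.

**Proof of (b).** Put $m=\lceil3/\nu\rceil$, $\delta=1/m$ and $\rho=\rho_\delta$. For small $\nu$,
$$m\ge T,\qquad\nu/4\le\delta\le\nu/3,\qquad\tfrac12\psi(\nu/4)\le\rho\le\tfrac12 .\tag{C.1}$$
Consider the window $[t_m,t_m+T]$, and measure time $s$ from $t_m$.

The functions $\exp(-\lambda s)$, $\exp(-(\lambda+1)s)$ and $s\exp(-(\lambda+1)s)$ are linearly independent in $L^2(0,T)$. There is thus a continuous $\chi$ with $|\chi|\le1$ that is orthogonal to the last two and satisfies
$$\theta:=\int_0^T\chi(s)\exp(-\lambda s)\,ds>0 .$$

Take $w=0$, and $v=0$ outside the window. On the window, let $v$ leave the outputs $\zeta$ and $\|e\|^2$ unchanged. Let it replace $e\Pi^T$ by the matrix whose second column is $\delta\chi e_*$ and whose other columns are zero. Then $\|v\|_\infty\le\delta+\sqrt2\rho\delta\le\nu$.

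Let $\xi=(e^\circ,\zeta^\circ)$ be any candidate, with trajectory $(\hat e,\hat\zeta)$ and residual $\hat\Pi$. Since $u_e=0$ on the block, $\hat e=\exp(-\lambda s)e^\circ$. The difference $\hat z-z$ solves $\ddot z+2\dot z+z=0$, and $\Pi_2$ is affine in $(z,p)$. Therefore
$$\hat\Pi_2(s)=-\delta+(k_0+k_1s)\exp(-s)$$
for some constants $k_0,k_1$. Expanding the cost gives
$$\tilde l(\xi)=\int_0^T\Big(\|\zeta-\hat\zeta\|^2+(\|e\|^2-\|\hat e\|^2)^2+\|\hat e\|^2\|\hat\Pi\|^2+\delta^2\chi^2-2\delta\chi\,\hat\Pi_2\,e_*^T\hat e\Big)ds .$$
The first four terms depend on $e^\circ$ only through its norm. By the choice of $\chi$, the cost therefore has the form
$$\tilde l(\xi)=\tilde l_0(\|e^\circ\|,\zeta^\circ)+2\delta^2\theta\,e_*^Te^\circ .$$

On a circle centred at the origin, $e_*^Te^\circ$ has a single local minimum, in the direction $-e_*$. Hence every local solution of (PMHE) has $e^\circ=-\|e^\circ\|e_*$. The true value is $\rho e_*$, so every local solution has error at least $\rho$. With (C.1), this proves (b).

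**Lower bound in (d).** Let $\lambda=0$ and keep $m,\delta,\rho$ as above. Consider two perturbations that vanish outside block $m$. On that block, the process noise acts only on $e$ and produces
$$e^\pm(s)=\rho\Big(\cos\frac{\pi s}{2m},\ \pm\sin\frac{\pi s}{2m}\Big),\qquad0\le s\le m .$$
Its norm is $\pi\rho\delta/2\le\nu$, and $\|\tilde x-x\|_\infty\le2\rho\le1$. The quantities $\zeta$, $\|e\|$ and $\Pi$ are unchanged.

Let the measurement noise cancel $e^\pm\Pi^T$, whose norm is at most $\sqrt2\rho\delta\le\nu$. The two measured outputs then coincide on $[0,t_m+m]$, while the two final states are $2\rho$ apart. Any estimator has error at least $\rho$ in one of the two cases.

**Upper bounds in (c) and (d).** In both cases $\tilde x$ stays in a fixed bounded set. Put $\gamma=\gamma_0/5$. For $T\ge2\pi$ and small $\nu$, Lemma 2.2 and (3.4) show that every global solution satisfies
$$\|\xi^*-\tilde x(t-T)\|\le C\psi\big((C\nu)^{\gamma_0/4}\big)\le C\psi(\nu^\gamma).$$
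Recall that $\nu\le\psi(\nu^\gamma)$. For $\lambda=1$, we have $\|\tilde x-x\|_\infty\le C\nu$, which proves (c). For $\lambda=0$, take $T=2\pi$ and use the estimator $\hat x(t)=\phi(t;t-T,\xi^*,u)$ for $t\ge T$, with $\hat x(t)=x(t)$ for $t<T$. Its error is at most $C\psi(\nu^\gamma)+C\nu$, which proves (d). ∎

## Appendix D. Proofs of Theorem 4.4 and Proposition 4.5

*Proof of Theorem 4.4.* We construct a generator with integer coefficients that satisfies Hypothesis 3.2 and
$$\psi(1/N(n))\ge\frac1{4n}\qquad(n\ge1).\tag{D.1}$$
The theorem follows by applying this construction to $4N$ and using Theorem 4.1(b) and (d). The construction adapts that of Richardson [17].

**Step 1: encoding $N$.** Every computably enumerable set of integer tuples is the projection of the integer zero set of an integer polynomial [15]. Hence there is $F\in\mathbb Z[X_1,\dots,X_d]$ whose integer zeros project, in the first two coordinates, exactly onto $\{(n,N(n)):n\ge1\}$.

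For $X=(X_0,\dots,X_{d+2})\in\mathbb R^{d+3}$, write $\bar X=(X_1,\dots,X_d)$, let $Z\in\mathbb Z^d$ be a point nearest to $\bar X$, and put
$$S(X)=\sin^2X_0+\sum_{j=1}^d\sin^2(X_0X_j).$$
Suppose that $X_0\in[\pi/2,3\pi/2]$. Then $|X_0-\pi|\le2|\sin X_0|$, so
$$|X_j-Z_j|\le\tfrac12|\sin\pi X_j|\le(1+|X_j|)\,S(X)^{1/2}\qquad(1\le j\le d).$$
By the mean value theorem, there is an integer $L$ such that, for all these $X$,
$$|F(Z)-F(\bar X)|^2\le L(1+\|\bar X\|^2)^LS(X).\tag{D.2}$$
Define
$$\begin{aligned}\Phi(X)={}&F(\bar X)^2+L(1+\|\bar X\|^2)^LS(X)+\big((X_0-3)^2+X_{d+1}^2-1\big)^2\\&+(X_1X_{d+2}-1)^2+X_{d+2}^2 .\end{aligned}$$

If $\Phi(X)<1/16$, then $(X_0-3)^2<5/4$, so (D.2) applies and gives $|F(Z)|<1/2$. Thus $F(Z)=0$, which means that $Z_1\ge1$ and $Z_2=N(Z_1)$. Moreover, $|X_1X_{d+2}|>3/4$ and $|X_1|\le3Z_1/2$. We have shown that
$$\Phi(X)<\tfrac1{16}\quad\Longrightarrow\quad N(Z_1)\le|X_2|+\tfrac12\quad\text{and}\quad\Phi(X)^{1/2}\ge\frac1{2Z_1}.\tag{D.3}$$

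Conversely, $\Phi$ takes the value $1/n^2$ for every $n\ge1$. To see this, choose for $\bar X$ an integer zero of $F$ with $X_1=n$, and set $X_0=\pi$, $X_{d+1}=(1-(\pi-3)^2)^{1/2}$ and $X_{d+2}=1/n$.

**Step 2: the generator.** Set $X_j(\tau)=\tau\sin(\tau^{2j+1})$ for $0\le j\le d+2$, and $g(\tau)=\Phi(X(\tau))$. This defines a generator with integer coefficients. Its phases are first the $\tau^{2j+1}$, then $X_0$ and $X_0X_1,\dots,X_0X_d$.

Let $1/N(n)\le b\le1$ and $\tau=1/b-1$. Then $|X_2(\tau)|\le N(n)-1$. If $g(\tau)<1/16$, (D.3) gives $Z_1<n$ and $g(\tau)^{1/2}\ge1/(2n)$. Otherwise $g(\tau)^{1/2}\ge1/4$. This proves (D.1).

**Step 3: Hypothesis 3.2.** Since $\inf\Phi=0$, it suffices to show that every $X^*\in\mathbb R^{d+3}$ is a limit point of $X(\tau)$ as $\tau\to\infty$. Let $\tau_{-1}=R\ge\max(1,\|X^*\|)$. Beyond $R$, the phase $\tau^{2j+1}$ increases by at least $2\pi$ on any interval of length $2\pi R^{-2j}$. By the intermediate value theorem, we can choose successively
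$$\tau_j\in[\tau_{j-1},\ \tau_{j-1}+2\pi R^{-2j}]\quad\text{with}\quad X_j(\tau_j)=X_j^*\qquad(0\le j\le d+2).$$
Now $\tau_{d+2}-\tau_j=O(R^{-2j-2})$, and $X_j'=O(R^{2j+1})$ on $[R,\tau_{d+2}]$. Hence $X(\tau_{d+2})=X^*+O(1/R)$. Letting $R\to\infty$ concludes. ∎

*Proof of Proposition 4.5.* Let $\mu_n$ be the infimum of
$$\max\big\{l(0,T,\xi_1,\xi_2,u),\ 1/n-\|\xi_1-\xi_2\|\big\}$$
over $\xi_1,\xi_2\in K$ and $U$-valued inputs. Then $\mu_n\ge\min\{\kappa(1/(2n)),1/(2n)\}>0$, and $l\ge\mu_n$ whenever $\|\xi_1-\xi_2\|\ge1/n$.

Let $\mu_{n,j}$ be the same infimum over inputs that are constant on each of $j$ equal subintervals. Replacing an input by its averages on these subintervals keeps it in $U$ and changes its primitive by $O(1/j)$. By integration by parts, the trajectories also change by $O(1/j)$. Hence
$$\mu_{n,j}-C/j\le\mu_n\le\mu_{n,j}$$
for an integer $C$ independent of $n$ and $j$.

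For such piecewise constant inputs, $l$ is a polynomial in the states and the input values, with computable coefficients. So $\mu_{n,j}$ can be computed to any accuracy by a grid search over a box. It follows that $\mu_n$ can be computed to any accuracy, uniformly in $n$. As $\mu_n>0$, refining the accuracy eventually certifies an integer $N(n)$ with $\mu_n\ge1/N(n)$. ∎

## Appendix E. Proofs of Theorem 5.2 and Proposition 5.3

Write $\langle r\rangle$ for the distance from $r$ to $\mathbb Z$, so that $2\langle r\rangle\le|\sin\pi r|\le\pi\langle r\rangle$. The letter $q$ denotes a positive integer.

**Lemma E.1.** *For the generator (5.1),*
$$\psi(\delta)\ge\min\Big\{\tfrac13,\ \min_{q\le1/\delta}q\langle q\alpha\rangle\Big\},\qquad\psi\Big(\frac1{1+\pi q}\Big)\le\frac1q+14\,q\langle q\alpha\rangle .$$

*Proof.* Let $b\in[\delta,1]$ and $\tau=1/b-1$. If $\tau<\pi/2$, then $G(b)^{1/2}\ge b>1/3$. Otherwise, let $q\ge1$ be an integer nearest to $\tau/\pi$. Then $q\le1/b\le1/\delta$ and
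$$\langle q\alpha\rangle\le\langle\tau/\pi\rangle+\langle\alpha\tau/\pi\rangle\le\tfrac12(|\sin\tau|+|\sin\alpha\tau|)\le b\,G(b)^{1/2}.$$
This proves the first inequality. For the second, evaluate $G$ at $\tau=\pi q$ and use $\pi(1+\pi q)\le14q$. ∎

*Proof of Theorem 5.2.* Iterating Definition 5.1 shows that, for every $\gamma\in(0,1)$,
$$\omega(\nu^\gamma)\le C_\gamma\,\omega(\nu)\quad\text{and}\quad\omega(\nu)\ge c\nu\qquad(0<\nu\le1).\tag{E.1}$$
For the second inequality, observe that $\omega(\nu)\ge c_0^j\,\omega(1/2)$ when $2^{-2^j}\le\nu\le2^{-2^{j-1}}$, and that $c_0^j\,2^{2^{j-1}}$ is bounded away from zero.

Define the continued fraction $\alpha=[0;a_1,a_2,\dots]$ recursively by
$$q_{-1}=0,\qquad q_0=1,\qquad a_{n+1}=\lceil1/\omega(1/q_n)\rceil,\qquad q_{n+1}=a_{n+1}q_n+q_{n-1}.$$
The standard estimates for convergents and their best approximation property [9] give
$$\langle q_n\alpha\rangle<\frac1{q_{n+1}},\qquad\langle q\alpha\rangle>\frac1{q_n+q_{n+1}}\quad\text{for }q_n\le q<q_{n+1}.$$

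For $q_n\le q<q_{n+1}$, the second estimate implies
$$q\langle q\alpha\rangle\ge\frac1{a_{n+1}+2}\ge\frac{\omega(1/q_n)}{1+3\omega(1)}\ge c\,\omega(1/q).$$
By Lemma E.1, $\psi(\delta)\ge c\,\omega(\delta)$.

For the reverse inequality, let $\delta$ be small and choose $n$ with $1+\pi q_n\le1/\delta<1+\pi q_{n+1}$. Lemma E.1 and (E.1) give
$$\psi(\delta)\le\frac1{q_n}+\frac{14}{a_{n+1}}\le C\omega(1/q_n).$$
Again by (E.1), $a_{n+1}\le Cq_n$, so $1/\delta\le Cq_n^2$. For small $\delta$ this yields $1/q_n\le\delta^{1/4}$, and hence $\psi(\delta)\le C\omega(\delta^{1/4})\le C\omega(\delta)$.

Thus $\psi\asymp\omega$. In particular Hypothesis 3.2 holds, and (a) follows from Proposition 3.6. For small $\nu$ we also have
$$\psi(\nu/4)\ge c\,\omega(\nu^2)\ge c\,\omega(\nu),\qquad\psi(\nu^\gamma)\le C\omega(\nu).$$
Statements (b) and (c) now follow from Theorem 4.1 and the inequality $E^{\rm loc}_T\le E^{\rm glob}_T$. ∎

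*Proof of Proposition 5.3.* Almost every $\alpha$ has unbounded partial quotients [9]. For such $\alpha$, $\liminf_{q\to\infty}q\langle q\alpha\rangle=0$, so Hypothesis 3.2 holds by Lemma E.1.

The set of $\alpha\in(0,1)$ with $q\langle q\alpha\rangle<(\log2q)^{-2}$ has measure at most $2/(q\log^22q)$, which is summable in $q$. By the Borel–Cantelli lemma, for almost every $\alpha$ there is $c>0$ such that $q\langle q\alpha\rangle\ge c\,(\log2q)^{-2}$ for all $q$. Lemma E.1 then gives $\psi(\delta)\ge c\,(\log(2/\delta))^{-2}$. Proposition 3.6 and Theorem 4.1(b) conclude. ∎
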